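\documentclass[11pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\ip}[2]{\left(#1,#2\right)}
\newcommand{\dual}[2]{\left\langle #1,#2\right\rangle}

\title{A Short Contraction Proof of Existence and Uniqueness for the Softmax Cahn--Hilliard Segmentation Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The softmax Cahn--Hilliard segmentation model couples a fourth-order evolution with region averages that depend nonlocally on the unknown. Li, Sun, Song, and Guo recently proved that it has a unique global weak solution for every $L^2$ initial value on a planar domain. Their argument combines a lower bound for the phase masses, Galerkin approximation, compactness, and a separate uniqueness estimate in a dual norm. We give a simpler proof under the same hypotheses and in the same solution class. We first show that the data force is globally Lipschitz on $L^2$, because the small denominators in the region averages cancel against the softmax weights. This allows the equation to be solved by contraction in the space--time Lebesgue space $L^6$. One inequality gives both local existence and uniqueness, and the basic $L^2$ estimate shows that finitely many contraction steps reach any final time. No mass lower bound, nonlinear approximation scheme, or weak limit is needed.
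\end{abstract}

\section{Introduction}

Variational segmentation partitions an image by decreasing an energy that balances fidelity to the data against regularity of the interfaces. The Mumford--Shah~\cite{MS} and Chan--Vese~\cite{CV} models are the standard examples. Phase-field models replace sharp contours by diffuse layers governed by the Cahn--Hilliard energy~\cite{CH}, and have been used for inpainting~\cite{BEG} and multiphase segmentation~\cite{LQZ}.

To separate neighboring structures of similar intensity, Li, Sun, Song, and Guo~\cite{LSSG} coupled this energy to a softmax fitting term and evolved it by a mixed $L^2$--$H^{-1}$ gradient flow. Their main analytical result~\cite[Theorems~3.9 and~3.10]{LSSG} states that, on a bounded planar $C^2$ domain, each $L^2$ initial value gives rise to exactly one weak solution on any finite time interval. They obtain existence from Galerkin approximation and the Aubin--Lions theorem, and uniqueness from a further energy argument. We know of no other proof in the literature for this model.

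For the Cahn--Hilliard equation without the fitting term, a second approach comes from parabolic theory in critical spaces, developed by Pr\"uss, Simonett, and Wilke~\cite{PSW}. The closest result of this kind is due to Agresti and Veraar~\cite[Theorems~3.4 and~5.2]{AV}. It gives global well-posedness for planar $L^2$ data, even in the presence of noise, by combining an abstract local theory with a blow-up criterion. Recent applications and extensions appear in~\cite{DHPZ,BCGKW}. These frameworks are very general, but a complete proof along this route has to include the abstract theory.

In this paper we prove the theorem of Li et al.\ directly from Banach's fixed-point theorem. Several of the ideas are borrowed. Contraction in a space--time Lebesgue norm, on an interval where the linear evolution is small, is the method of Cazenave and Weissler~\cite{CW} for the critical Schr\"odinger equation. Dividing time into intervals that each carry a fixed amount of such a norm is also standard for dispersive equations~\cite{Tao}. The linear theory is classical~\cite{LM}, and we include its short proof. The a priori estimate is the usual one, which is also used in~\cite{LSSG,AV}. The ingredient that we have not found elsewhere is a global Lipschitz bound for the softmax force, which makes this elementary method applicable.

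Our contributions are the following.
\begin{itemize}
\item We prove that the data force is Lipschitz on all of $L^2$, with a constant that does not depend on the phase masses. This strengthens the estimate on bounded sets in~\cite{LSSG} and replaces the three auxiliary lemmas used there.
\item We derive existence and uniqueness, at the full strength of~\cite{LSSG}, from one contraction inequality and one a priori bound. Beyond the theorems of Banach and Gronwall, we quote only textbook facts on the Neumann Laplacian and on Sobolev spaces, which the original proof also needs.
\end{itemize}

Section~\ref{sec:motivation} explains where the simplification comes from. Section~\ref{sec:main} states the model and contains the whole proof, and Section~\ref{sec:conclusion} gives our conclusions.

\section{Motivation and Background}\label{sec:motivation}

\subsection{Sources of Complexity in the Galerkin Argument}

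Two features account for the length of the proof in~\cite{LSSG}. First, each region average $c_a$ is a quotient whose denominator is the mass of the $a$-th phase. Estimating $c_a$ on its own calls for a lower bound on that mass, and the resulting Lipschitz constant grows exponentially with the $L^2$ norm of the unknown. Second, uniform bounds on Galerkin solutions give only weak convergence. One must then estimate time derivatives, extract strongly convergent subsequences, identify each nonlinear limit, and recover continuity in time. Uniqueness still requires its own argument afterwards.

\subsection{Cancellation and Space--Time Contraction}

The average $c_a$ never has to be estimated on its own. It enters the force multiplied by the gradient of the $a$-th softmax weight, and this factor is small whenever the mass is small. The two effects cancel, and the force is globally Lipschitz.

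We can therefore iterate in a space that gives no control at individual times. The linear equation accepts sources in space--time $L^2$, and in two dimensions its solutions lie in space--time $L^6$. The cubic nonlinearity maps $L^6$ back to $L^2$, which closes the loop. The length of a contraction step depends on the initial value and not only on its norm. For this reason we reach the final time by counting steps: each one uses up a fixed amount of time or of $\iint\abs{U}^6$. Table~\ref{tab:comparison} compares the two proofs.

\begin{table}[htbp]
\centering
\small
\caption{Ingredients of the two proofs. Both use the $L^2$ a priori estimate, the Neumann eigenbasis, and the Gagliardo--Nirenberg inequality.}
\label{tab:comparison}
\begin{tabular}{lll}
\hline
Task & Li et al.~\cite{LSSG} & This paper\\
\hline
Data force & Mass lower bound, local Lipschitz bound & One differentiation\\
Construction & Galerkin, Aubin--Lions, nonlinear limits & Inequality~\eqref{eq:contraction}, finitely many steps\\
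Time regularity & Dual estimate, Lions--Magenes lemma & Read off from the linear equation\\
Uniqueness & Dual-norm energy estimate, interpolation & Inequality~\eqref{eq:contraction} again\\
\hline
\end{tabular}
\end{table}

\section{Main method}\label{sec:main}

\subsection{Variational formulation}

We keep the hypotheses of~\cite{LSSG}. Thus $\Omega\subset\R^2$ is a bounded $C^2$ domain, $K\ge2$, and
\begin{equation}\label{eq:data}
I,D_a\in L^\infty(\Omega),\qquad \gamma_a\in\R,\qquad \varepsilon,\beta,\lambda>0,\qquad a=1,\dots,K.
\end{equation}
For $U=(u_1,\dots,u_K)$, the softmax weights, region averages, and fitting costs are
\[
\Phi_a(U)=\frac{\exp(\beta u_a)}{\sum_{b}\exp(\beta u_b)},\qquad
c_a=\frac{\int_\Omega I\,\Phi_a(U)\dd x}{\int_\Omega\Phi_a(U)\dd x},\qquad
e_a=(I-c_a)^2+\gamma_aD_a .
\]
The potential and the data force are
\[
W(y)=\tfrac12y^2(y-1)^2,\qquad
F_a(U)=\lambda\beta\,\Phi_a(U)\Bigl(e_a-\sum_b\Phi_b(U)e_b\Bigr).
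\]
The mixed gradient flow of the energy $\sum_a\int_\Omega\bigl(\frac{\varepsilon^2}{2}\abs{\nabla u_a}^2+W(u_a)+\lambda\Phi_a(U)e_a\bigr)\dd x$ is
\begin{equation}\label{eq:flow}
\partial_tU=-(1-\Delta)\mu,\qquad
\mu=-\varepsilon^2\Delta U+W'(U)+F(U),\qquad
\partial_nU=\partial_n\mu=0\ \text{ on }\partial\Omega,
\end{equation}
where $\Delta$ and $W'$ act on each component.

\subsection{Theoretical Analysis}

\subsubsection{Existence of Weak Solutions}

We write $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$ for the $L^2(\Omega)$ norm and inner product of scalar or vector functions, and put
\[
H=L^2(\Omega)^K,\qquad
V=\{v\in H^2(\Omega)^K:\partial_nv=0\text{ on }\partial\Omega\},\qquad
A=1-\Delta .
\]
Constants $C$ depend only on $\Omega$, $K$, and the data~\eqref{eq:data}. They never depend on a time interval or an initial value. We use two standard facts.
\begin{itemize}
\item The operator $A$ with domain $V$ is self-adjoint in $H$, and $\norm{Av}$ is equivalent to the $H^2$ norm on $V$ (Neumann elliptic regularity~\cite[Chapter~2]{Grisvard}). There is an orthonormal basis $(\varphi_j)$ of $H$ with $A\varphi_j=\rho_j\varphi_j$ and $\rho_j\ge1$. Hence the squared norms of $\sum y_j\varphi_j$ in $V$ and $V'$ may be taken to be $\sum\rho_j^2y_j^2$ and $\sum\rho_j^{-2}y_j^2$.
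\item Every $v\in V$ is bounded and satisfies $\norm{v}_{L^6}^6\le C\norm{v}^4\norm{Av}^2$ (the planar Sobolev and Gagliardo--Nirenberg inequalities~\cite[Chapters~4 and~5]{AF}).
\end{itemize}
For an interval $J=[s,t]$ of length $\abs{J}$, let
\[
X(J)=\{U\in C(J;H)\cap L^2(J;V):\partial_tU\in L^2(J;V')\},\qquad
\norm{U}_J=\norm{U}_{L^6(\Omega\times J)} .
\]
Integrating the Gagliardo--Nirenberg inequality in time gives
\begin{equation}\label{eq:L6}
\norm{U}_J^6\le C\max_J\norm{U}^4\int_J\norm{AU}^2<\infty\qquad\text{for }U\in X(J).
\end{equation}
The next definition is~\cite[Definition~3.5]{LSSG} in vector notation.

\begin{definition}[Weak solution]\label{def:weak}
A weak solution of~\eqref{eq:flow} on $J=[s,t]$ with initial value $h\in H$ is a function $U\in X(J)$ such that $U(s)=h$ and, for each $v\in V$, almost everywhere in $J$,
\[
\dual{\partial_tU}{v}+\varepsilon^2\ip{\Delta U}{\Delta v}+\varepsilon^2\ip{\nabla U}{\nabla v}+\ip{W'(U)+F(U)}{v-\Delta v}=0 .
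\]
\end{definition}

By Green's formula, $\ip{\Delta U}{\Delta v}+\ip{\nabla U}{\nabla v}=\ip{AU-U}{Av}$. The equation is therefore equivalent to
\begin{equation}\label{eq:weak}
\dual{\partial_tU}{v}+\ip{\varepsilon^2AU+G(U)}{Av}=0,\qquad
G(U):=W'(U)-\varepsilon^2U+F(U).
\end{equation}
We treat the data force first and the linear part second.

\begin{lemma}[Global bounds for the data force]\label{lem:force}
For all $U,Z\in H$,
\[
\norm{F(U)}\le C,\qquad \norm{F(U+Z)-F(U)}\le C\norm{Z}.
\]
\end{lemma}

\begin{proof}
Let $\Phi_b'$ and $\Phi_b''$ be the gradient and Hessian of $\Phi_b:\R^K\to(0,1)$. The formula $\partial_a\Phi_b=\beta\Phi_b(\delta_{ab}-\Phi_a)$ shows that
\[
\abs{\Phi_b'}\le2\beta\,\Phi_b,\qquad \abs{\Phi_b''}\le C,\qquad
F(U)=\lambda\sum_be_b\,\Phi_b'(U).
\]
Since $c_b$ is an average of $I$, we have $\abs{c_b}\le\norm{I}_{L^\infty}$ and $\abs{e_b}\le C$. This gives the first bound.

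Now evaluate all quantities at $U+\theta Z$, $0\le\theta\le1$, and denote $\mathrm d/\mathrm d\theta$ by a dot. The mass $m_b=\int_\Omega\Phi_b\dd x$ is positive, and the bound $\abs{\dot\Phi_b}\le2\beta\abs{Z}$ permits differentiation under the integral. The quotient rule and the Cauchy--Schwarz inequality give
\[
\abs{\dot c_b}=\frac1{m_b}\abs[\Big]{\int_\Omega(I-c_b)\,\Phi_b'\cdot Z\dd x}\le\frac{C\norm{\Phi_b}\,\norm{Z}}{m_b}.
\]
At almost every $x$ we have $\dot F=\lambda\sum_b\bigl(e_b\Phi_b''Z-2(I-c_b)\,\dot c_b\,\Phi_b'\bigr)$. Hence
\[
\norm{\dot F}\le C\norm{Z}+C\sum_b\abs{\dot c_b}\,\norm{\Phi_b}
\le C\norm{Z}\Bigl(1+\sum_b\frac{\norm{\Phi_b}^2}{m_b}\Bigr).
\]
Each fraction is at most $1$, because $\Phi_b^2\le\Phi_b$. Integration in $\theta$ proves the second bound.
\end{proof}

\begin{lemma}[The linear equation]\label{lem:linear}
Let $J=[s,t]$, $h\in H$, and $g\in L^2(J;H)$. There is exactly one $U\in X(J)$ with $U(s)=h$ such that, for each $v\in V$, $\dual{\partial_tU}{v}+\ip{\varepsilon^2AU+g}{Av}=0$ almost everywhere in $J$. It satisfies
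\begin{gather}
\norm{U(\tau)}^2+2\varepsilon^2\int_s^\tau\norm{AU}^2=\norm{h}^2-2\int_s^\tau\ip{g}{AU},\qquad\tau\in J,\label{eq:identity}\\
\norm{U}_J\le C\bigl(\norm{h}+\norm{g}_{L^2(J;H)}\bigr).\label{eq:linear}
\end{gather}
\end{lemma}

\begin{proof}
In terms of the coefficients $y_j,g_j,h_j$ of $U,g,h$ in the basis $(\varphi_j)$, the problem reads
\[
y_j'+\varepsilon^2\rho_j^2y_j+\rho_jg_j=0,\qquad y_j(s)=h_j .
\]
These scalar equations determine the $y_j$, which proves uniqueness. For existence, take their solutions, multiply the $j$-th equation by $2y_j$, and integrate:
\begin{equation}\label{eq:mode}
y_j(\tau)^2+2\varepsilon^2\int_s^\tau\rho_j^2y_j^2=h_j^2-2\int_s^\tau g_j\rho_jy_j .
\end{equation}
By Young's inequality, both $\max_Jy_j^2$ and $\varepsilon^2\int_J\rho_j^2y_j^2$ are at most $h_j^2+\varepsilon^{-2}\int_Jg_j^2$. These bounds are summable in $j$, so $U=\sum y_j\varphi_j$ converges in $C(J;H)\cap L^2(J;V)$. The differentiated series converges in $L^2(J;V')$, since $y_j'/\rho_j=-\varepsilon^2\rho_jy_j-g_j$. Thus $U\in X(J)$ solves the problem. Summing~\eqref{eq:mode} gives~\eqref{eq:identity}, and inserting the summed bounds into~\eqref{eq:L6} gives~\eqref{eq:linear}.
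\end{proof}

Fix $J$ and $h$. If $Z\in L^6(\Omega\times J)^K$, then $G(Z)\in L^2(J;H)$, because $W'$ is cubic and $F$ is bounded and continuous on $H$. Let $\Psi(Z)=\Psi_{J,h}(Z)\in X(J)$ be the solution in Lemma~\ref{lem:linear} with $g=G(Z)$. By~\eqref{eq:L6} and~\eqref{eq:weak}, \emph{the weak solutions on $J$ with initial value $h$ are exactly the fixed points of $\Psi$ in $L^6(\Omega\times J)^K$.}

\begin{lemma}[Contraction inequality]\label{lem:contraction}
There is $C_1>0$, independent of $J$ and $h$, such that for all $Y,Z\in L^6(\Omega\times J)^K$,
\begin{equation}\label{eq:contraction}
\norm{\Psi(Y)-\Psi(Z)}_J\le C_1\bigl(\abs{J}^{1/3}+\norm{Y}_J^2+\norm{Z}_J^2\bigr)\norm{Y-Z}_J .
\end{equation}
\end{lemma}

\begin{proof}
The difference $\Psi(Y)-\Psi(Z)$ solves the linear equation with initial value $0$ and $g=G(Y)-G(Z)$. Since $W'$ is cubic, Lemma~\ref{lem:force} gives, at almost every time,
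\[
\norm{g}\le C\norm[\big]{(1+\abs{Y}^2+\abs{Z}^2)\,\abs{Y-Z}} .
\]
Now apply~\eqref{eq:linear}, followed by H\"older's inequality on $\Omega\times J$ with $\frac12=\frac13+\frac16$.
\end{proof}

\begin{theorem}[Existence of weak solutions]\label{thm:existence}
Under the assumptions~\eqref{eq:data}, for every $T>0$ and $U_0\in L^2(\Omega)^K$ there is a weak solution of~\eqref{eq:flow} on $[0,T]$ with initial value $U_0$.
\end{theorem}

\begin{proof}
\textbf{Step 1: a priori bound.}
Let $U$ be a weak solution with initial value $U_0$ on $[0,t]$, where $t\le T$. We have $W''(y)=6y^2-6y+1\ge-\frac12$ and $W'(0)=0$, hence also $yW'(y)\ge-\frac12y^2$. At almost every time $U\in V$ is bounded, so $W'(u_a)\in H^1(\Omega)$, and Green's formula gives
\[
\ip{W'(U)}{AU}=\sum_a\int_\Omega\bigl(u_aW'(u_a)+W''(u_a)\abs{\nabla u_a}^2\bigr)\dd x\ge-\tfrac12\ip{U}{AU}.
\]
As $F$ is bounded, it follows that
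\[
-2\ip{G(U)}{AU}\le C(1+\norm{U})\norm{AU}\le\varepsilon^2\norm{AU}^2+C(1+\norm{U}^2).
\]
Identity~\eqref{eq:identity} with $g=G(U)$ now yields
\[
\norm{U(\tau)}^2+\varepsilon^2\int_0^\tau\norm{AU}^2\le\norm{U_0}^2+C\int_0^\tau\bigl(1+\norm{U}^2\bigr),\qquad0\le\tau\le t .
\]
By Gronwall's inequality and~\eqref{eq:L6},
\begin{equation}\label{eq:apriori}
\norm{U}_{[0,t]}^6\le M:=Ce^{CT}\bigl(1+\norm{U_0}^2\bigr)^3 .
\end{equation}

\textbf{Step 2: one contraction step.}
Define $r>0$ by $3C_1r^2=\frac12$. Given $s\in[0,T)$ and $h\in H$, put $Y=\Psi_{[s,T],h}(0)$. Let $t\le T$ be the largest time for which $J=[s,t]$ satisfies
\begin{equation}\label{eq:choice}
\abs{J}\le r^6\qquad\text{and}\qquad\norm{Y}_J\le r/2 .
\end{equation}
Both left sides are continuous in $t$ and vanish at $t=s$, so $t$ exists and $t>s$. The map $\Psi=\Psi_{J,h}$ satisfies $\Psi(0)=Y|_J$, and by~\eqref{eq:contraction} it is $\frac12$-Lipschitz on the closed ball $\norm{Z}_J\le r$. It maps this ball into itself, since there $\norm{\Psi(Z)}_J\le\norm{Y}_J+\frac12\norm{Z}_J\le r$. Banach's theorem gives a fixed point $U$, which is a weak solution on $J$ with initial value $h$. Moreover,
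\[
\norm{Y}_J\le\norm{U}_J+\norm{\Psi(0)-\Psi(U)}_J\le\tfrac32\norm{U}_J .
\]
If $t<T$, one of the inequalities in~\eqref{eq:choice} is an equality, and therefore
\begin{equation}\label{eq:progress}
\abs{J}+\norm{U}_J^6\ge(r/3)^6 .
\end{equation}

\textbf{Step 3: counting the steps.}
Apply Step~2 with $(s,h)=(0,U_0)$, then with $(s,h)=(t,U(t))$, and so on. Consecutive pieces agree in $H$ at their common endpoint, so finitely many of them join to a weak solution. If $n$ steps have not reached $T$, adding the inequalities~\eqref{eq:progress} and using~\eqref{eq:apriori} gives $n(r/3)^6\le T+M$. Hence $T$ is reached after finitely many steps.
\end{proof}

\subsubsection{Uniqueness}

\begin{theorem}[Uniqueness]\label{thm:uniqueness}
Two weak solutions of~\eqref{eq:flow} on $[0,T]$ with the same initial value coincide.
\end{theorem}

\begin{proof}
Call them $U$ and $Z$. By continuity in $H$, there is a largest $s\in[0,T]$ such that $U=Z$ on $[0,s]$. Suppose that $s<T$. On every interval $J=[s,t]$ with $s<t\le T$, both are fixed points of $\Psi_{J,U(s)}$, so~\eqref{eq:contraction} gives
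\[
\norm{U-Z}_J\le C_1\bigl(\abs{J}^{1/3}+\norm{U}_J^2+\norm{Z}_J^2\bigr)\norm{U-Z}_J .
\]
By~\eqref{eq:L6}, both solutions lie in $L^6(\Omega\times(0,T))^K$, so the expression in parentheses tends to $0$ as $t\downarrow s$. Thus $U=Z$ on $[s,t]$ for some $t>s$, contrary to the choice of $s$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

We reproved the existence and uniqueness theorem of Li, Sun, Song, and Guo for arbitrary $L^2$ initial values and arbitrary final times. The inequality $\Phi_a^2\le\Phi_a$ made the data force globally Lipschitz and removed the need to control the phase masses. The flow then became a fixed-point problem in a single Lebesgue space, where one inequality supplied both the construction and the uniqueness of solutions. The regularity required of a weak solution came directly from the linear equation.

\end{document}
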